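# When Is Robust Change-Point Detection by Convex Optimization Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Xie [1] build a robust CUSUM procedure from the two points of two convex parameter sets that are closest in Hellinger distance. We ask in which models this construction is optimal for every choice of the sets. With two or more parameters, first-order optimality already forces the Fisher metric to have constant nonpositive curvature, and zero curvature forces a Gaussian mean shift with an observed precision. Among curved exponential families we then find all models in which every two disjoint compact convex sets have least favorable distributions. There are two types, Euclidean and hyperbolic, and in both the procedure is exactly minimax. The hyperbolic type contains Gaussian covariance models, which we describe completely by anticommuting matrices.

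## I. Introduction

The CUSUM procedure minimizes Lorden's worst-case detection delay when the distributions before and after the change are known [2], [3]. When they are only known to lie in two classes, one looks for a pair of least favorable distributions (LFDs) and tunes the procedure to that pair. This is exactly minimax under joint stochastic boundedness (JSB) [4], and asymptotically minimax under the weaker conditions of Molloy and Ford [5]. These sufficient conditions must be verified for each pair of classes.

Cao and Xie [1], building on [6], [7], proposed a general way to choose the pair: describe the uncertainty by convex sets of parameters and minimize the Hellinger distance between them. They treat Gaussian means in this way, use a quadratic relaxation for covariance matrices, and name non-Gaussian models as the next step.

For Gaussian means the construction loses nothing. The disk example in [1] shows that the observation vectors need not be stochastically ordered. However, JSB orders only the scalar log-likelihood ratio, and the separating-hyperplane argument of [8] shows that it holds for all disjoint compact convex sets of means. It is natural to ask which other models have this property.

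In this paper we answer that question, allowing any smooth parametrization and hence any resulting notion of convexity. In dimension two or more, the construction is not even first-order optimal in any non-Gaussian location family, in the Poisson or multinomial family, or in the full Gaussian covariance family. Yet the Gaussian mean model is not alone. For example, centered bivariate Gaussians of fixed determinant, suitably parametrized, have LFDs for all disjoint compact convex sets. Their geometry is hyperbolic.

The closest converse results that we know concern different questions. Huber and Strassen [9] relate LFDs for given classes to 2-alternating capacities. Pfanzagl [10] derives monotone likelihood ratios from the existence of uniformly most powerful tests, a one-dimensional phenomenon. Gül [11] separates Chernoff optimality of a pair from optimality for all $f$-divergences.

The basic models on our list are known in other contexts: hyperboloid distributions [12], [13], covariance models built on Clifford algebras [14], and orthogonal designs [15]. Our contributions are the curvature theorem, the classification, and exact minimaxity in the hyperbolic models.

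## II. Formulation

### A. General setup

Let $\Omega\subset\mathbb R^k$ be open and convex, with $k\ge2$. Let $P_\theta$, $\theta\in\Omega$, be distinct distributions with positive densities $p_\theta=e^{\ell_\theta}$ with respect to a $\sigma$-finite measure $m$. Throughout, we assume that $\ell_\theta(x)$ is smooth in $\theta$, that the Fisher information $g_\theta$ is positive definite, and that

$$\int \sup_{\theta\in\mathcal K}|\partial^\alpha\ell_\theta|^j\,\sup_{\theta\in\mathcal K}p_\theta\,dm<\infty \tag{1}$$

for all compact $\mathcal K\subset\Omega$, $|\alpha|\ge1$ and $j\ge0$. This justifies every differentiation under an integral below.

The model has *finite order* if it is a curved exponential family,

$$\ell_\theta(x)=\eta(\theta)^T\tau(x)-A(\eta(\theta)),$$

where $\eta$ maps smoothly into the interior of the natural parameter set of a minimal exponential family of finite dimension. Condition (1) is then automatic. All smooth Gaussian models on $\mathbb R^d$ have finite order.

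Write $\mathbb E_\theta$ for expectation under i.i.d. sampling from $P_\theta$, and put

$$D(a,b)=\mathbb E_a[\ell_a-\ell_b],\qquad H(a,b)=\int\sqrt{p_ap_b}\,dm .$$

*Uncertainty sets* are disjoint nonempty compact convex sets $\mathcal M_0,\mathcal M_1\subset\Omega$. Independent observations $\xi_1,\xi_2,\dots$ have parameter $\theta_0\in\mathcal M_0$ before an unknown time $j$, and $\theta_1\in\mathcal M_1$ from then on. Lorden's delay of a stopping time $T$ is

$$\mathrm{WDD}(T)=\sup_{j\ge1}\operatorname{ess\,sup}\mathbb E_j^{\theta_0,\theta_1}\big[(T-j+1)^+\mid\xi_1,\dots,\xi_{j-1}\big].$$

The robust problem is

$$\text{minimize }\sup_{\theta_0,\theta_1}\mathrm{WDD}(T)\quad\text{subject to}\quad\inf_{\theta_0}\mathbb E_{\theta_0}T\ge\gamma. \tag{2}$$

As $\gamma\to\infty$, its value is $(1+o(1))\log\gamma/I^*$, where $I^*=\min D(\theta_1,\theta_0)$. The Appendix recalls the standard argument.

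### B. Two notions of optimality

A *Hellinger pair* is a maximizer $(a,b)$ of $H$ on $\mathcal M_0\times\mathcal M_1$. With $L=\ell_b-\ell_a$, its CUSUM procedure is

$$T_h=\inf\Big\{t\ge1:\max_{1\le j\le t}\sum_{i=j}^tL(\xi_i)\ge h\Big\}.$$

For Gaussian means this is the procedure of [1], up to a rescaling of the threshold. As for any CUSUM procedure, $\mathrm{WDD}(T_h)=\mathbb E_{\theta_1}T_h$.

We call the model **asymptotically exact** if, for all uncertainty sets and every Hellinger pair, there are thresholds $h_\gamma$ for which $T_{h_\gamma}$ is feasible in (2) and has worst-case delay $(1+o(1))\log\gamma/I^*$.

We call the model **exact** if, for all uncertainty sets, every Hellinger pair and every $h\in\mathbb R$,

$$\mathbb E_\theta T_h\ge\mathbb E_aT_h\ \ (\theta\in\mathcal M_0),\qquad \mathbb E_\theta T_h\le\mathbb E_bT_h\ \ (\theta\in\mathcal M_1). \tag{3}$$

In an exact model, $T_h$ solves (2) with $\gamma=\mathbb E_aT_h$. Indeed, by the optimality of CUSUM [3], [16], no feasible procedure has smaller delay even at the single pair $(a,b)$. Taking $h=\log\gamma$ shows that exact models are asymptotically exact [2].

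Following [4], a pair $(a,b)\in\mathcal M_0\times\mathcal M_1$ is a *JSB pair* if the law of $\ell_b-\ell_a$ under $P_\theta$ is stochastically largest over $\mathcal M_0$ at $a$, and stochastically smallest over $\mathcal M_1$ at $b$.

**Lemma 1.** *A model is exact if and only if every two uncertainty sets have a JSB pair. In that case the Hellinger pairs are precisely the JSB pairs.*

Thus exactness does not depend on the choice of the Hellinger distance as the design criterion.

## III. Main results

### A. Asymptotically exact models

We first define the two types of model. On $\mathbb R^{k+1}$ put $\langle y,u\rangle=y_0u_0-\sum_{i\ge1}y_iu_i$, and let

$$\mathcal C=\{y:y_0\ge0,\ \langle y,y\rangle\ge0\},\qquad \mathbb H^k=\{u\in\mathcal C:\langle u,u\rangle=1\}.$$

The hyperbolic distance is given by $\cosh\rho(u,u')=\langle u,u'\rangle$. A *chart* is a diffeomorphism of $\Omega$ onto an open subset of $\mathbb R^k$ or $\mathbb H^k$ that carries segments onto geodesic segments. An example on the unit ball is $u=(1,\theta)/\sqrt{1-|\theta|^2}$.

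*Euclidean type:* In a chart $\mu\in\mathbb R^k$,

$$\ell_\mu(x)=q(x)+Y(x)^T\mu-\tfrac12W(x)|\mu|^2, \tag{4}$$

where the law of $W\ge0$ does not depend on $\mu$, and $Y\mid W\sim\mathcal N(W\mu,WI)$. This is a Gaussian mean shift with an observed precision $W$.

*Hyperbolic type:* In a chart $u\in\mathbb H^k$,

$$\ell_u(x)=q(x)-\langle Y(x),u\rangle, \tag{5}$$

where the image $\sigma$ of $e^q\,dm$ under $Y$ is carried by $\mathcal C$ and is invariant under the connected Lorentz group. The hyperboloid distributions [12] with fixed concentration are examples.

**Theorem 1 (Curvature).** *In an asymptotically exact model:*

1. *All third moments of the score vanish.*
2. *Segments are geodesics of the Fisher metric, and this metric has constant nonpositive sectional curvature.*
3. *The curvature is zero if and only if the model is of Euclidean type.*

**Corollary 1.** *Let the model be asymptotically exact.*

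1. *If it is a location family on $\mathbb R^k$, in any parametrization, then the noise is Gaussian.*
2. *If it is an open part of a $k$-dimensional exponential family, in any parametrization, then the sufficient statistic is Gaussian with fixed covariance.*
3. *If it is Gaussian, with mean and covariance affine in $\theta$, then the covariance is constant.*

**Remark 1.** The proof uses only uncertainty sets consisting of a point and a segment. Failure therefore already occurs for such sets. The assumption $k\ge2$ is essential, since every one-parameter family with monotone likelihood ratio is exact.

**Remark 2.** The corollary concerns the likelihood ratio of the Hellinger pair. It makes no claim about the relaxed quadratic detector of [1], [7].

### B. Exact models

**Theorem 2 (Classification).** *Every model of Euclidean or hyperbolic type is exact, and a pair minimizing the Euclidean or hyperbolic distance between the uncertainty sets is a JSB pair. Conversely, every exact model of finite order is of one of these two types.*

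**Remark 3.** The hyperbolic pair can also be found by convex optimization. Write $U\preceq V$ for $V-U\in\mathcal C$, and let $\mathcal C_i$ be the convex cone generated by $u(\mathcal M_i)$. Consider

$$\min\{s:\ U\preceq V\preceq sU,\ \ U\in\mathcal C_0,\ V\in\mathcal C_1,\ U_0=1\}.$$

For $u,u'\in\mathbb H^k$ at distance $\rho$, the relation $u\preceq tu'$ holds exactly when $t\ge e^\rho$. Hence the minimum is $e^{2\rho_{\min}}$, and normalizing the minimizers gives the pair. For fixed $s$ the constraints are convex, so bisection applies.

**Remark 4.** Finite order cannot be dropped from the converse. For $|\theta|<1$, observe an infinite sequence of independent unit-variance Gaussians with mean $\mu_\theta=(\theta^{\otimes j}/\sqrt j)_{j\ge1}$. Condition (1) follows from Fernique's theorem. Summing the series gives $\|\mu_a-\mu_b\|^2=2\log\cosh\rho(a,b)$, an embedding known from [17].

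Let $(a,b)$ be a closest pair. Inequality (14) below gives $(\mu_c-\mu_b)^T(\mu_b-\mu_a)\ge0$ for $c\in\mathcal M_1$, and the symmetric inequality holds on $\mathcal M_0$. Since $L$ is Gaussian with fixed variance, $(a,b)$ is a JSB pair. The model is therefore exact. Its log-likelihoods span an infinite-dimensional space, so it is of neither type.

### C. Exact models for mean and covariance change

**Theorem 3 (Gaussian models).** *A model of nondegenerate Gaussian distributions on $\mathbb R^d$ is exact if and only if, in some chart and some fixed affine coordinates $\xi=(z,y)$, it has one of the following forms.*

**(E)** *The vector $z$, possibly absent, is Gaussian with a fixed law, and*

$$y\mid z\sim\mathcal N(X(z)\mu,I),\qquad X(z)^TX(z)=W(z)I_k,$$

*where the matrix $X(z)$ is affine in $z$ and $W(z)$ is a scalar.*

**(H)** *The vector $y$, possibly absent, is standard Gaussian and independent of $z$, and*

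$$z\sim\mathcal N\Big(0,\ \big(M+u_0I-\textstyle\sum_{i=1}^ku_i\Gamma_i\big)^{-1}\Big),$$

*where $M,\Gamma_1,\dots,\Gamma_k$ are symmetric matrices with*

$$\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I,\qquad M\Gamma_i=-\Gamma_iM,\qquad\|M\|<1. \tag{6}$$

**Remark 5.** In (E) we have $k\le d$, with equality only for the mean model of [1]. In (H), the classical bound $d\ge2^{\lfloor k/2\rfloor}$ for anticommuting involutions gives $k\le2\log_2d+1$, and the Hurwitz–Radon construction shows that this order is attained [18].

## IV. Numerical examples

Both examples concern centered Gaussians with $d=2$. All values are computed in closed form.

### A. An exactly solvable covariance change

For $|\theta|<1$, let the covariance be

$$\frac1{\sqrt{1-|\theta|^2}}\begin{pmatrix}1+\theta_1&\theta_2\\ \theta_2&1-\theta_1\end{pmatrix}.$$

These are all the covariance matrices of determinant one, and they have form (H) with $M=0$.

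Let $\mathcal M_0,\mathcal M_1$ be the disks of radius $0.1$ centered at $(\mp0.7,0)$. The closest pair has covariances $\mathrm{diag}(1/2,2)$ and $\mathrm{diag}(2,1/2)$, so $L(x)=\frac34(x_1^2-x_2^2)$ and $I^*=9/8$. Under $P_\theta$,

$$L\overset{d}{=}\tfrac34\big(e^sZ_1^2-e^{-s}Z_2^2\big),\qquad\sinh s=\frac{\theta_1}{\sqrt{1-|\theta|^2}},$$

with $Z_1,Z_2$ independent standard Gaussians. The right side increases with $s$, which exhibits the JSB property directly.

### B. An arbitrarily large loss

Let the pre-change covariance be $I$ and the post-change covariance be $\mathrm{diag}(4s,s)$, where $\delta\le s\le1$ and $0<\delta<2/5$. Here $H^2=8s/((1+4s)(1+s))$, so the Hellinger pair has $s=1/2$.

The increment $L(x)=x_1^2/4-x_2^2/2$ has post-change mean $s/2$. The worst-case delay is thus asymptotic to $2\log\gamma/\delta$. On the other hand, $I^*=\log(5/4)$, attained at $s=2/5$. The ratio to the minimax delay tends to $2\log(5/4)/\delta$, which is about $4.5$ for $\delta=0.1$ and $45$ for $\delta=0.01$.

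## V. Conclusions and future work

Requiring the Hellinger construction to be optimal for all convex uncertainty sets forces the model to have Euclidean or hyperbolic geometry. We have listed all exact models of finite order, and all asymptotically exact models of zero curvature. Two questions remain in negative curvature: to list the exact models of infinite order, and to list any models that are exact only asymptotically.

## Appendix

### The first-order value of (2)

The lower bound is [2, Theorem 3], applied to a pair attaining $I^*$.

For the upper bound, fix a small $\delta>0$. Cover $\mathcal M_0$ by finitely many small balls $B_i$, choose a net $b_1,\dots,b_N$ in $\mathcal M_1$, and put $\phi_{ij}=\ell_{b_j}-\sup_{\theta\in B_i}\ell_\theta$. By (1), we can arrange that each $\theta\in\mathcal M_1$ has an index $j$ with $\mathbb E_\theta\phi_{ij}\ge I^*-\delta$ for all $i$.

Stop when $\max_j\min_i\sum_{l\le t}\phi_{ij}(\xi_l)\ge\log(N\gamma)$. Since $\mathbb E_\theta e^{\phi_{ij}}\le1$ on $B_i$, Ville's inequality bounds the probability of stopping by $1/\gamma$ on $\mathcal M_0$. A fourth-moment bound shows that the mean stopping time is at most $\log\gamma/(I^*-2\delta)+O(1)$, uniformly on $\mathcal M_1$. By [2, Theorem 2], starting this test at every time gives a feasible procedure with the same delay bound.

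### Proof of Lemma 1

Suppose the model is exact. For $h\le0$, $T_h$ is the first time that $L(\xi_t)\ge h$, so $\mathbb E_\theta T_h=1/P_\theta(L\ge h)$. Thus (3) gives the JSB inequalities at nonpositive levels. Exchanging the two sets replaces $L$ by $-L$ and gives them at nonnegative levels. So every Hellinger pair is a JSB pair.

Conversely, let $(a,b)$ be a JSB pair and $L=\ell_b-\ell_a$. For any $(a',b')\in\mathcal M_0\times\mathcal M_1$, the Cauchy–Schwarz inequality gives

$$H(a',b')^2\le\mathbb E_{a'}e^{L/2}\;\mathbb E_{b'}e^{-L/2}\le H(a,b)^2 .$$

So $(a,b)$ is a Hellinger pair. If equality holds throughout, then $L$ has the same law under $a'$ as under $a$, and under $b'$ as under $b$. Also $p_{b'}/p_{a'}$ is proportional to $e^L$, with constant one because $\mathbb E_{a'}e^L=1$. Hence every Hellinger pair is a JSB pair. Since $T_h$ is nonincreasing in each increment, (3) follows by coupling. ∎

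### Necessary conditions

The next lemma shows that the sufficient conditions of [5] are necessary for a point and a segment.

**Lemma 2.** *Let the model be asymptotically exact, and let $b$ maximize $H(a,\cdot)$ on a compact segment $\mathcal S$ not containing $a$. Then for all $c\in\mathcal S$,*

$$D(c,a)\ge D(c,b)+D(b,a), \tag{7}$$

$$\int p_ap_c/p_b\,dm\le1. \tag{8}$$

*Proof.* We use two facts about a CUSUM procedure with i.i.d. integrable increments $Z$, as $h\to\infty$.

(i) We have $\liminf\mathbb ET_h/h\ge1/(\mathbb EZ)^+$. This follows from the strong law and Fatou's lemma.

(ii) If $s>0$ and $\mathbb Ee^{sZ}>1$, then $\limsup h^{-1}\log\mathbb ET_h<s$. Indeed, by convex duality there is $y>0$ with $\Lambda^*(y)<sy$, where $\Lambda^*$ is the Cramér rate function. By Cramér's theorem, each block of $N=\lceil h/y\rceil$ increments has sum at least $h$ with probability at least $e^{-N\Lambda^*(y)-o(N)}$. Hence $\mathbb ET_h\le Ne^{N\Lambda^*(y)+o(N)}$.

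Feasibility forces $h_\gamma\to\infty$ in both applications below. Put $L=\ell_b-\ell_a$.

First take $\mathcal M_0=\{a\}$ and $\mathcal M_1=\mathcal S$. Since $\mathbb E_ae^{sL}>1$ for $s>1$, (ii) gives $\log\gamma\le(1+o(1))h_\gamma$. Then (i) gives

$$\mathbb E_cL=D(c,a)-D(c,b)\ge I^*\qquad(c\in\mathcal S).$$

At a point $c$ with $D(c,a)=I^*$, this forces $c=b$. So $I^*=D(b,a)$, which proves (7).

Now exchange the sets, so that the increments are $-L$ and $I^*=\min_{\mathcal S}D(a,\cdot)$. Put $s=I^*/D(a,b)\in(0,1]$. By (i), $\liminf\log\gamma/h_\gamma\ge s$. By (ii), $\mathbb E_ce^{-sL}\le1$ for every $c\in\mathcal S$.

At a point $c$ with $D(a,c)=I^*$, the subprobability density $p_ce^{-sL}$ satisfies

$$\mathbb E_a\log\frac{p_a}{p_ce^{-sL}}=I^*-sD(a,b)=0.$$

It therefore equals $p_a$, so $p_c=p_a^{1-s}p_b^s$. By Hölder's inequality, this integrates to one only if $s=1$. This proves (8). ∎

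### Proof of Theorem 1

Around any given point, choose a ball $B$ so small that $-H(a,\cdot)$, $D(a,\cdot)$ and $D(\cdot,a)$ have positive definite Hessians on $B$ for all $a\in B$. This is possible because on the diagonal these Hessians are $g/4$, $g$ and $g$. All three functions are minimized at $a$, so their differentials at $b\ne a$ are nonzero.

*Step 1: third moments.* Let $a\ne b$ in $B$, and let $v\ne0$ satisfy $d_bH(a,b)[v]=0$. Then $b$ maximizes $H(a,\cdot)$ on $(b+\mathbb Rv)\cap B$, and this set does not contain $a$. So (7) and (8) hold for all $c$ in it.

Inequality (7) gives $D(c,a)\ge D(b,a)$. Inequality (8) and Jensen's inequality give $D(a,c)\ge D(a,b)$. Hence

$$d_bH(a,b),\quad d_bD(a,b),\quad d_bD(b,a)\quad\text{have the same kernel.} \tag{9}$$

Put $C(n,v,w)=\mathbb E_b[\partial_n\ell\,\partial_v\ell\,\partial_w\ell]$, with derivatives taken at $b$. For $a=b+\varepsilon n$ and any $v$,

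$$d_bD(b,a)[v]=-\varepsilon g(n,v)-\tfrac{\varepsilon^2}2\mathbb E_b[\partial_n^2\ell\,\partial_v\ell]+O(\varepsilon^3),$$

$$d_bD(a,b)[v]=d_bD(b,a)[v]-\tfrac{\varepsilon^2}2C(n,n,v)+O(\varepsilon^3).$$

By (9), the wedge product of these two covectors is zero. Its $\varepsilon^3$ term shows that $C(n,n,v)=0$ whenever $g(n,v)=0$. Thus $C(n,n,n)$ is constant on the $g$-unit sphere, which is connected because $k\ge2$. This function is odd, so $C=0$.

*Step 2: segments are geodesics.* Let $b\ne c$ in $B$, put $v=c-b$, and let $n\ne0$ satisfy $g_b(n,v)=0$. The function $a\mapsto d_bH(a,b)[v]$ vanishes at $b$, with differential $g_b(\cdot,v)/4$. Its zero set therefore contains a curve $a_\varepsilon$ with $a_0=b$ and initial velocity $n$.

By (7), $\mathbb E_c[\ell_b-\ell_{a_\varepsilon}]\ge0$ for small $\varepsilon$ of either sign. Hence

$$\mathbb E_c\,\partial_n\ell_b=0. \tag{10}$$

The left side is $-d_bD(c,b)[n]$. So the common kernel in (9) is the $g_b$-orthogonal complement of $b-a$. In particular, (7) and (8) hold whenever $a,b,c\in B$ form a right angle at $b$.

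Replace $c$ by $b+tv$ in (10) and differentiate twice at $t=0$. Since $C=0$, we get $\mathbb E_b[\partial_v^2\ell\,\partial_n\ell]=0$. For the constant vector field $v$, the Levi-Civita connection of $g$ satisfies [19]

$$g(\nabla_vv,n)=\mathbb E_b[\partial_v^2\ell\,\partial_n\ell]+\tfrac12C(v,v,n)=0 .$$

Thus straight lines are geodesics, up to parametrization. Beltrami's theorem [20] states that a metric with this property has constant sectional curvature.

Write $g=\kappa\bar g$, where $\kappa>0$ is constant and $\bar g$ has curvature $K\in\{1,0,-1\}$. From now on, lengths and the distance $\rho$ refer to $\bar g$.

*Step 3: divergences depend only on distance.* Suppose that both partial differentials of a smooth function $f(a,b)$ vanish on vectors orthogonal to the segment $[a,b]$. By Gauss's lemma, $f(a,\cdot)$ and $f(\cdot,a)$ are constant on small spheres about $a$.

If $r$ is small and $\rho(a,a')<2r$, some $b$ has distance $r$ from both $a$ and $a'$, and $f(a,b)=f(a',b)$. So the value of $f(a,\cdot)$ at radius $r$ is locally constant in $a$. It follows that $f$ is a function of $\rho$ near each point of the diagonal.

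By Step 2, this applies to $D$ and $H$. Locally,

$$D=\kappa F(\rho),\qquad H=\varphi(\rho),$$

where $F$ and $\varphi$ are smooth and even, and $F(r)=r^2/2+O(r^4)$.

*Step 4: the sign of the curvature.* Let $\operatorname{sn}r$ be $\sin r$, $r$ or $\sinh r$ for $K=1,0,-1$, and let $\operatorname{cs}=\operatorname{sn}'$. Take $b,c$ at a small distance $r>0$. Let $n$ be a unit normal to $[b,c]$ at $b$, and let $n'$ be its parallel transport to $c$. Put

$$S=\partial_n\ell_b/\sqrt\kappa,\qquad S'=\partial_{n'}\ell_c/\sqrt\kappa,\qquad\lambda=F'(r)/\operatorname{sn}r .$$

For $a=\exp_b(\varepsilon n)$ and $c'=\exp_c(\varepsilon'n')$, the second variation of distance in constant curvature gives

$$\rho(a,c')=r+\frac{(\varepsilon^2+\varepsilon'^2)\operatorname{cs}r-2\varepsilon\varepsilon'}{2\operatorname{sn}r}+o(\varepsilon^2+\varepsilon'^2). \tag{11}$$

The mixed derivative of $D(c',a)$ at $\varepsilon=\varepsilon'=0$ and the definition of $g$ give

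$$\mathbb E_c[SS']=\lambda,\qquad\mathbb E_cS'^2=1. \tag{12}$$

Put $Z=\ell_a-\ell_b$. By (11),

$$-\mathbb E_cZ=D(c,a)-D(c,b)=\tfrac12\kappa\lambda\varepsilon^2\operatorname{cs}r+o(\varepsilon^2).$$

Therefore (7) gives $\lambda\operatorname{cs}r\ge1$.

By (8), $\mathbb E_c[e^Z-1-Z]\le-\mathbb E_cZ$. The integrand on the left is nonnegative. Dividing by $\varepsilon^2$ and applying Fatou's lemma gives $\mathbb E_cS^2\le\lambda\operatorname{cs}r$.

Finally, (12) and the Cauchy–Schwarz inequality give $\lambda^2\le\mathbb E_cS^2$. Together these bounds show that

$$\frac1{\operatorname{cs}r}\le\lambda\le\operatorname{cs}r .$$

This is impossible for $K=1$. If $K=0$, it forces $\lambda=\mathbb E_cS^2=1$, and hence

$$S=S'\quad\text{almost surely.} \tag{13}$$

Since $\Omega$ is simply connected, it has a local isometry into $\mathbb R^k$ or $\mathbb H^k$. This map carries segments to geodesics, which do not intersect themselves in those spaces. It is therefore injective and is a chart.

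*Step 5: the form of the likelihood.* We show that (13) implies (4) when $K=0$ and (5) when $K=-1$. The second implication is used in Theorem 2.

Differentiating (13) along the segment gives $\nabla^2\ell(v,n)=0$ almost surely, for each point and each pair of orthogonal vectors $v,n$. By separability and continuity, one null set serves for all of them. Outside this set, $\nabla^2\ell=\phi\bar g$ on $\Omega$ for a scalar function $\phi$.

This is the concircular equation [21]. The Ricci identity gives $(k-1)(d\phi+K\,d\ell)=0$. If $K=0$, then $\phi=-W(x)$ is constant in the parameter, which gives (4). If $K=-1$, then $\phi=\ell-q(x)$ and $\nabla^2\phi=\phi\bar g$. A solution of the last equation is determined by its value and gradient at one point. Linear functions of $u$ realize all such data, which gives (5).

*Step 6: the flat case.* By (4),

$$\varphi(2|v|)=H(\mu-v,\mu+v)=\mathbb E_\mu e^{-W|v|^2/2}$$

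for small $v$. By uniqueness of Laplace transforms, the law of $W$ is locally constant in $\mu$, and hence constant.

Translate the chart so that its range contains $0$. The likelihood ratio of $P_\mu$ to $P_0$ then has conditional mean one given $W$. That is, $\mathbb E_0[e^{Y^T\mu}\mid W]=e^{W|\mu|^2/2}$ for $\mu$ near $0$. So $W\ge0$ and $Y\mid W\sim\mathcal N(0,WI)$ under $P_0$, and the model is of Euclidean type.

Conversely, a model of Euclidean type has the flat metric $g=(\mathbb EW)I$. ∎

### Proof of Corollary 1

1. The Fisher metric is constant in the location parameter. It is therefore flat, and the chart $\mu$ is affine in that parameter. By (4), the third derivatives of the log-density of the noise vanish.

2. In the natural parameter, $C=\nabla^3A$. So $A$ is quadratic on an open set.

3. Along a line in $\Omega$, let $\Theta$ be the covariance and $\dot\mu$ the derivative of the mean. Put $G=\Theta^{-1/2}\dot\Theta\Theta^{-1/2}$ and $w=\Theta^{-1/2}\dot\mu$. The third moment of the score is $\operatorname{Tr}G^3+3w^TGw$. Its derivative along the line is $-3\operatorname{Tr}G^4-6|Gw|^2$. This must vanish, so $G=0$. ∎

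### Proof of Theorem 2

*Sufficiency.* Let $(a,b)$ be a closest pair and $c\in\mathcal M_1$. We show that $L$ is stochastically at least as large under $c$ as under $b$. The argument for $\mathcal M_0$ is symmetric, and Lemma 1 then gives exactness.

In the Euclidean case, convexity gives $(c-b)^T(b-a)\ge0$. Given $W$, the variable $L$ is Gaussian under $P_c$. Its variance does not depend on $c$, and its mean is nondecreasing in $c^T(b-a)$. This proves the ordering.

In the hyperbolic case, $b$ minimizes $\langle a,\cdot\rangle$ on the geodesic from $b$ to $c$. The initial direction of this geodesic is $c-\langle b,c\rangle b$, so

$$\langle a,c\rangle\ge\langle a,b\rangle\langle b,c\rangle. \tag{14}$$

Choose Lorentz coordinates in which $a,b=(\cosh r,\mp\sinh r,0,\dots,0)$ with $r>0$. Then $L=2Y_1\sinh r$, and (14) becomes $c_1\ge c_0\tanh r$. Write $c_1=\sinh s$. Since $c_0\ge\cosh s$, we obtain $s\ge r$.

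The laws $\pi_u(dy)=e^{-\langle y,u\rangle}\sigma(dy)$ are defined for all $u\in\mathbb H^k$ and are Lorentz equivariant. A transformation fixing coordinate $1$ moves $c$ to $(\cosh s,\sinh s,0,\dots,0)$. Therefore, under $P_c$,

$$Y_1\overset d=Y_0'\sinh s+Y_1'\cosh s,\qquad Y'\sim\pi_{(1,0,\dots,0)}.$$

The right side is nondecreasing in $s$, because $Y_0'\ge|Y_1'|$. This proves the ordering.

*Necessity.* By Theorem 1 we may assume $K=-1$. The main task is to prove (13).

Fix a short unit-speed geodesic $c_r$ and a parallel unit normal field $n_r$ along it. Put $S_r=\partial_{n_r}\ell_{c_r}/\sqrt\kappa$. We show that $\mathbb E_{c_0}[S_rS_0]$ is a polynomial in $\cosh r$, and then that this polynomial is bounded on the whole real line.

*Step 1: consequences of JSB.* Let nearby points $a,b,c$ form a right angle at $b$. By Lemma 1, $L=\ell_b-\ell_a$ is stochastically at least as large under $c$ as under $b$.

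Take $a=b+\varepsilon n$, divide $L$ by $|\varepsilon|$, and let $\varepsilon\to0$ from both sides. The ordering passes to both $\partial_n\ell_b$ and its negative. So $\partial_n\ell_b$ has the same law under $b$ and $c$. Together with (12), this gives, for small $r$,

$$\mathbb E_{c_0}S_r^2=1,\qquad\mathbb E_{c_0}[S_rS_0]=F'(r)/\sinh r. \tag{15}$$

Next let $H_s(a,b)=\int p_a^sp_b^{1-s}dm$ for $0<s<1$. Hölder's inequality and the same ordering give

$$H_s(a,c)\le(\mathbb E_be^{-sL})^s(\mathbb E_ce^{-sL})^{1-s}\le H_s(a,b).$$

Also $H_s(a,b)=H_{1-s}(b,a)$. By Step 3 of the proof of Theorem 1, all the $H_s$ are functions of $\rho$ on a common neighborhood.

*Step 2: $F$ is a polynomial in $\cosh r$.* The functions $D(c,\cdot)$ all lie in the finite-dimensional span of $1$, $A\circ\eta$ and the coordinates of $\eta$.

On a horocycle with arc length $x$, we have $\cosh\rho=1+(x-x')^2/2$. There $D/\kappa=f(x-x')$, with $f$ smooth and even. The translates of $f$, and hence its derivatives, lie in a finite-dimensional space. So $f$ solves a nontrivial linear differential equation with constant coefficients, and extends to an even entire function. Consequently $F(r)=\Pi(\cosh r)$ for small $r$, with $\Pi$ entire.

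Now take points on two perpendicular geodesics. Then $\cosh\rho=ww'$, where $w,w'$ are the hyperbolic cosines of their distances to the intersection. Differentiating $\Pi(ww')$ in $\log w'$ shows that the functions $(w\partial_w)^j\Pi$ span a finite-dimensional space. Thus $R(w\partial_w)\Pi=0$ for some nonzero polynomial $R$.

The coefficient of $w^j$ in $\Pi$ therefore vanishes unless $R(j)=0$. So $\Pi$ is a polynomial, and the second quantity in (15) is $\Pi'(\cosh r)$.

*Step 3: $\varphi$ is analytic at zero.* Put $\eta_r=\eta(c_r)$, and let $E$ be the span of the vectors $\eta_r-\eta_0$. Define

$$J_s(\eta,\eta')=A((1-s)\eta+s\eta')-(1-s)A(\eta)-sA(\eta').$$

By Step 1, $J_s(\eta_r,\eta_{r'})=\log H_s(c_{r'},c_r)$ depends only on $r-r'$. Hence

$$\partial_1J_s(\eta_r,\eta_{r'})\,\dot\eta_r=-\partial_2J_s(\eta_r,\eta_{r'})\,\dot\eta_{r'}. \tag{16}$$

As $s\downarrow0$,

$$s^{-1}\partial_1J_s(\eta_0,\eta_{r'})\to\nabla^2A(\eta_0)(\eta_{r'}-\eta_0).$$

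Since $\nabla^2A\succ0$, the covectors $\partial_1J_s(\eta_0,\eta_{r'})$ span the dual of $E$. Fix finitely many pairs $(s,r')$ that give a basis.

For these pairs and small $r$, the equations (16) express $\dot\eta_r\in E$ as an analytic function of $\eta_r$. Solutions of analytic differential equations are analytic. So $\eta_r$, and hence $\varphi(r)=\exp J_{1/2}(\eta_0,\eta_r)$, is analytic near zero.

*Step 4: continuation to the real line.* Consider the smooth curves in $L^2(m)$

$$\psi_r=\sqrt{p_{c_r}},\qquad\chi_r=\tfrac12\sqrt\kappa\,S_r\psi_r .$$

Their inner products are

$$(\psi_r,\psi_{r'})=\varphi(r-r'),\qquad(\chi_r,\chi_{r'})=-\frac{\varphi'(r-r')}{\sinh(r-r')}.$$

The second formula follows from (11). Both right sides are analytic at $r-r'=0$, because $\varphi$ is even.

Any smooth Hilbert-space curve $\zeta$ with $(\zeta_r,\zeta_{r'})=f(r-r')$ and $f$ analytic at zero extends analytically to $\mathbb R$. Indeed,

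$$\|\zeta_r^{(j)}\|^2=|f^{(2j)}(0)|\le N^{2j+2}(j!)^2$$

for a constant $N$ independent of $r$ and $j$. Taylor series thus extend the curve by a fixed length at each end. The norms of its derivatives remain constant by the identity theorem, so the extension can be repeated. We extend $\psi$ and $\chi$ in this way. The extensions need not correspond to members of the model.

Let $e_0=1$, and let $e_1,e_2,\dots$ be the finitely many coordinates of $\tau$. These functions are linearly independent by minimality. Write $S_r=\sum_js_j(r)e_j$, and put $f_i=e_i\psi_0/\sum_je_j^2$. Both $f_i$ and $e_jf_i$ belong to $L^2(m)$. For small $r$,

$$(\chi_r,f_i)=\tfrac12\sqrt\kappa\sum_j(\psi_r,e_jf_i)\,s_j(r).$$

The matrix of this system is positive definite at $r=0$, and all its data are analytic on $\mathbb R$. Cramer's rule therefore extends each $s_j$ to a quotient of analytic functions on $\mathbb R$. This defines $S_r$ outside a discrete set.

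After denominators are cleared, both identities in (15) are analytic identities, so they persist. The Cauchy–Schwarz inequality and continuity now give $|\Pi'(\cosh r)|\le1$ for all real $r$. The polynomial $\Pi'$ is thus constant, and its value at $r=0$ is one. By (15), $\mathbb E_{c_0}(S_r-S_0)^2=0$. This is (13), so (5) holds.

*Step 5: Lorentz invariance.* Let $\hat\sigma(U)=\int e^{-\langle y,U\rangle}\sigma(dy)$. For $a,b$ in a small ball,

$$\hat\sigma\big((a+b)/2\big)=H(a,b)=\varphi(\rho(a,b)).$$

The midpoints with $a\ne b$ fill an open subset of $\mathbb R^{k+1}$. By uniqueness of Laplace transforms, $\sigma$ is invariant under Lorentz transformations near the identity, and hence under the connected group.

In particular $\hat\sigma(\cosh r,v\sinh r)=1$ for all $r$ and all unit vectors $v$. Letting $r\to\infty$ and using Fatou's lemma gives $y_0\ge\sum_iv_iy_i$ for $\sigma$-almost every $y$. A countable dense set of vectors $v$ shows that $\sigma$ is carried by $\mathcal C$. ∎

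### Proof of Theorem 3

*Sufficiency.* Form (E) is of Euclidean type with $Y=X(z)^Ty$.

In form (H), discard $y$ and put $Y_0=|z|^2/2$ and $Y_i=z^T\Gamma_iz/2$. For a unit vector $v$, let $\Gamma=\sum_iv_i\Gamma_i$. By (6), $\Gamma^2=I$, so $Y\in\mathcal C$. Also $\operatorname{Tr}\Gamma=0$, because $\Gamma$ anticommutes with an invertible matrix.

The map $z\mapsto e^{r\Gamma/2}z$ therefore preserves Lebesgue measure. By (6), it also preserves $z^TMz$ and acts on $Y$ as the Lorentz boost of size $r$ in direction $v$. Boosts generate the connected Lorentz group, so the image of $e^{-z^TMz/2}dz$ under $Y$ is invariant. The normalizing constant is thus independent of $u$, and it is finite because $I+M\succ0$. The model is of hyperbolic type.

*Necessity.* Apply Theorem 2, and write the densities with respect to Lebesgue measure. The functions $q,Y,W$ are linear combinations of finitely many Gaussian log-densities, so they are polynomials of degree at most two.

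We use the following fact twice:

> $(*)$ If rational functions $f,R$ satisfy $f=e^R$ on an interval, then both are constant.

Indeed, $f'/f$ has a nonzero residue at every zero or pole of $f$, whereas $R'$ has none.

*Euclidean type.* Formula (4) defines a probability density for every $\mu\in\mathbb R^k$. This density is Gaussian, and the law of $W$ is the same for all $\mu$. Its precision matrix $Q(\mu)$ is polynomial in $\mu$. Normalization gives $\det Q=e^R$ with $R$ rational, so $\det Q$ is constant by $(*)$. The mean and covariance are therefore polynomial in $\mu$.

Since $W\ge0$, we can write $W=|z|^2+\text{const}$, where $z$ is a surjective affine function of $\xi$. As $\mathbb E_\mu W$ is constant, the mean and covariance of $z$ are bounded polynomials in $\mu$. Thus $z$ has a fixed law.

Complete $z$ to affine coordinates $(z,y)$ in which $y$ is standard Gaussian and independent of $z$ under $P_0$. Since the law of $z$ is fixed, $\mathbb E_0[e^{Y^T\mu}\mid z]=e^{W|\mu|^2/2}$ for all $\mu$. Finiteness for all $\mu$ excludes terms of $Y$ that are quadratic in $y$. The first two conditional moments then give $Y=X(z)^Ty$, with $X$ affine and $X^TX=WI$. This is (E).

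*Hyperbolic type.* After a Lorentz transformation, the range of the chart contains $o=(1,0,\dots,0)$. Write $Y_0=|z|^2/2+\text{const}$, where $z\in\mathbb R^{d'}$ is a surjective affine function of $\xi$. Since $|Y_i|\le Y_0$, each polynomial $Y_i$ is bounded on the fibers of $z$, and so depends only on $z$.

Choose the remaining coordinates $y$ to be standard Gaussian and independent of $z$ under $P_o$. The same then holds under every $P_u$, so we discard $y$.

Let $-z^TMz/2$ and $z^T\Gamma_iz/2$ be the quadratic parts of $q$ and $Y_i$. Put $Q(U)=M+U_0I-\sum_iU_i\Gamma_i$. Then $\hat\sigma(U)$ is finite exactly when $Q(U)\succ0$. In that case it equals $\det Q(U)^{-1/2}e^{R(U)}$ with $R$ rational.

Fix a unit vector $v$, put $\Gamma=\sum_iv_i\Gamma_i$, and take $U=s(\cosh r,v\sinh r)$ with $s\ge1$. By invariance, $\hat\sigma(U)$ is finite and independent of $r$. By $(*)$, applied in the variable $e^r$, so are $\det Q(U)$ and $R(U)$. Hence, as polynomials in $s$,

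$$\det\big(M+s(I\cosh r-\Gamma\sinh r)\big)=\det(M+sI). \tag{17}$$

The leading coefficients give $\det(I-x\Gamma)=(1-x^2)^{d'/2}$ for $|x|<1$. So $\Gamma^2=I$ and $\operatorname{Tr}\Gamma=0$. Polarizing in $v$ gives the first relation in (6).

Now $I\cosh r-\Gamma\sinh r=e^{-r\Gamma}$. By (17), the symmetric matrices $e^{r\Gamma/2}Me^{r\Gamma/2}$ all have the same spectrum, so they are bounded in $r$. The diagonal blocks of $M$ on the two eigenspaces of $\Gamma$ must therefore vanish. That is, $M\Gamma=-\Gamma M$. The spectrum of $M$ is then symmetric about zero, and $I+M\succ0$ gives $\|M\|<1$.

It remains to remove the terms of lower degree. Let $z_\pm$ be the components of $z$ in the two eigenspaces of $\Gamma$. For some vector $\alpha$ and constants $t_\pm$,

$$Y_0\pm\sum_iv_iY_i=|z_\pm|^2\pm\alpha^Tz+t_\pm\ge0.$$

The two inequalities force $\alpha=0$. Boosts multiply these two variables by $e^{\pm r}$ and preserve $\sigma$, so their essential infima $t_\pm$ are zero.

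Finally, let $\beta^Tz$ be the linear part of $q$. At $s=1$,

$$R(U)=\tfrac12\beta^Te^{r\Gamma/2}(I+M)^{-1}e^{r\Gamma/2}\beta+\text{const}.$$

This is independent of $r$, whereas it would be unbounded if $\beta\ne0$. So $\beta=0$, and the model has form (H). ∎
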